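\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathbb{C}}

\title{Minimal Ger\v{s}gorin tensor eigenvalue inclusion set\\
and an elementary proof of its sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a complex tensor $\A$, Li and Li proved that the minimal
Ger\v{s}gorin set of $\A$ equals the spectrum of its extended equimodular
set, and that its boundary lies in the spectrum of the equimodular set. A
short self-contained proof is given, for every order $m\ge2$ and every
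dimension, with no irreducibility assumption. The Perron--Frobenius theory
of tensors is replaced by the choice of a point nearest to the origin in a
closed set. One formula then realizes both interior and boundary points as
eigenvalues.
\end{abstract}

\noindent\emph{Mathematics subject classification:} 15A69, 15A18.\\
\emph{Key words:} Tensor eigenvalue, Minimal Ger\v{s}gorin set,
Equimodular set, Boundary.

\section{Introduction}

Fix integers $m\ge2$ and $n\ge1$, and put $N=\{1,\ldots,n\}$. Let
$\C^{[m,n]}$ be the space of complex tensors $\A=(a_{i_1\cdots i_m})$ with
all indices in $N$. The spectrum $\sigma(\A)$ consists of the $\lambda\in\C$
for which some $u\in\C^n\setminus\{0\}$, called an eigenvector, satisfies
\[
(\A u^{m-1})_i:=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}
u_{i_2}\cdots u_{i_m}=\lambda u_i^{m-1},\qquad i\in N.
\]
The spectrum of a set of tensors is the union of the spectra of its
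members. Inequalities between real vectors are read entrywise. We write
$a_i=a_{i\cdots i}$ and
\[
f_i(x)=\sum_{(i_2,\ldots,i_m)\ne(i,\ldots,i)}|a_{ii_2\cdots i_m}|\,
x_{i_2}\cdots x_{i_m}\quad(x\ge0),\qquad
r_i^x=\frac{f_i(x)}{x_i^{m-1}}\quad(x>0).
\]

Ger\v{s}gorin's disks were carried over to tensors by Qi \cite{Qi}; see
also \cite{YY}. In \cite{LL}, Li and Li intersected all weighted versions
of Qi's set to obtain the \emph{minimal Ger\v{s}gorin set}
\[
\Gamma^R(\A)=\bigcap_{x>0}\ \bigcup_{i\in N}
\{z\in\C:|z-a_i|\le r_i^x\}.
\]
They compared it with two families of tensors. The \emph{extended
equimodular set} $\hat\Omega(\A)$ consists of the
$\Q=(q_{i_1\cdots i_m})\in\C^{[m,n]}$ that have the same diagonal as $\A$
and satisfy $|q_{i_1\cdots i_m}|\le|a_{i_1\cdots i_m}|$ off the diagonal.
The \emph{equimodular set} $\Omega(\A)$ is the subset in which all these
inequalities are equalities. Their main result, which for $m=2$ is due to
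Varga \cite{V65,V04}, says that $\Gamma^R(\A)$ is sharp.

\begin{theorem}[{\cite[Propositions 3.2, 3.3 and Theorem 3.1]{LL}}]
\label{main}
For every $\A\in\C^{[m,n]}$,
\[
\partial\Gamma^R(\A)\subseteq\sigma(\Omega(\A))\subseteq
\sigma(\hat\Omega(\A))=\Gamma^R(\A).
\]
\end{theorem}

The proof in \cite{LL} imports two results on nonnegative tensors: the
spectral radius has a nonnegative eigenvector, and it is given by a
Collatz--Wielandt formula. The first was obtained by Yang and Yang
\cite{YY}, through approximation by positive tensors, from the theorem of
Chang, Pearson and Zhang \cite{CPZ}, which rests on Brouwer's fixed point
theorem. Both results also follow from the general spectral theory of
order-preserving homogeneous maps; see \cite{FGH} and \cite[Chapter 5]{LN}.

In this paper, Theorem \ref{main} is proved from the definitions and the
compactness of closed bounded sets in $\mathbb{R}^n$. The only substantial
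step is Lemma \ref{key}. Its statement is known
\cite[Lemma 2.4 and its proof]{LL}; our contribution is a direct proof that
needs no spectral radius, no fixed point theorem and no irreducible case.
Two classical ideas are combined in it. One is to solve an inhomogeneous
system just above the critical value and normalize the solutions, as in
Nikaido's proof of the Perron--Frobenius theorem for matrices \cite{Ni}.
The other is that a least solution of a system of $Z$-type inequalities
makes them tight; see Tamir \cite{Ta} and, for tensors, Luo, Qi and Xiu
\cite{LQX}. The function $v$ below, its continuity, and the idea of
rotating and shrinking rows come from \cite{V65,V04,LL}.

\section{Minimal Ger\v{s}gorin tensor eigenvalue inclusion set}

Throughout, $\A\in\C^{[m,n]}$ is arbitrary. For $z\in\C$, define
\begin{equation}\label{v}
v(z)=\inf_{x>0}\ \max_{i\in N}\ \bigl(r_i^x-|z-a_i|\bigr).
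\end{equation}
This is finite because $r_i^x\ge0$. We begin with Ger\v{s}gorin's usual
argument.

\begin{lemma}\label{ger}
Let $\Q\in\C^{[m,n]}$ satisfy
$|q_{i_1\cdots i_m}|\le|a_{i_1\cdots i_m}|$ off the diagonal. If
$\lambda\in\sigma(\Q)$ and $x>0$, then $|\lambda-q_{i\cdots i}|\le r_i^x$
for some $i\in N$.
\end{lemma}

\begin{proof}
Scale an eigenvector $u$ so that $|u_j|\le x_j$ for all $j$, with equality
for some $j=i$. The $i$th eigenvalue equation gives
$|\lambda-q_{i\cdots i}|\,x_i^{m-1}\le f_i(x)$.
\end{proof}

The next lemma supplies every eigenvector that we need.

\begin{lemma}\label{key}
For each $z\in\C$ there is a nonzero vector $y\ge0$ such that
\begin{equation}\label{balance}
f_i(y)=\bigl(|z-a_i|+v(z)\bigr)\,y_i^{m-1},\qquad i\in N.
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i(x)=(|z-a_i|+v(z))x_i^{m-1}-f_i(x)$, which is homogeneous of degree
$m-1$. Given $\varepsilon>0$, consider the closed set
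\[
S=\{x\ge0:\ g_i(x)+\varepsilon x_i^{m-1}\ge\varepsilon
\ \text{ for all }i\in N\}.
\]
By \eqref{v}, some $x>0$ has $g_i(x)+\varepsilon x_i^{m-1}>0$ for all $i$,
and a large multiple of it lies in $S$. So we may choose a point $x\in S$
of least Euclidean norm.

We have $x>0$, since $x_i=0$ would turn the $i$th inequality into
$-f_i(x)\ge\varepsilon$. Suppose that the $i$th inequality is strict at
$x$, and decrease $x_i$ slightly. That inequality survives by continuity.
So does the $j$th for $j\ne i$, because $x_i$ enters it only through
$-f_j(x)$, which cannot decrease. This contradicts the choice of $x$. Hence
\[
g_i(x)=\varepsilon(1-x_i^{m-1}),\qquad i\in N.
\]
By \eqref{v} again, $g_j(x)\le0$ for some $j$, so $\|x\|\ge x_j\ge1$. Thus
$1$ and $x_i^{m-1}$ both lie in $[0,\|x\|^{m-1}]$, and
\[
\bigl|g_i(x/\|x\|)\bigr|
=\varepsilon\,\frac{|1-x_i^{m-1}|}{\|x\|^{m-1}}\le\varepsilon,
\qquad i\in N.
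\]
As $\varepsilon$ was arbitrary, the continuous function $\max_i|g_i|$ has
infimum $0$ on the compact set of nonnegative unit vectors. It therefore
vanishes at one of them, and this is the required $y$.
\end{proof}

The two lemmas give the membership criterion of
\cite[Lemma 2.4 and Theorem 2.2]{LL} in full. Only part (i), which uses
neither lemma, is needed for Theorem \ref{main}.

\begin{theorem}\label{crit}
Let $z\in\C$.
\begin{enumerate}
\item[\rm(i)] $z\in\Gamma^R(\A)$ if and only if $v(z)\ge0$.
\item[\rm(ii)] Let $\B(z)$ have diagonal entries $-|z-a_i|$ and
off-diagonal entries $|a_{i_1\cdots i_m}|$. Then $v(z)\in\sigma(\B(z))$,
and $\operatorname{Re}\lambda\le v(z)$ for all $\lambda\in\sigma(\B(z))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both conditions say that the maximum in \eqref{v} is nonnegative for
every $x>0$.

(ii) Equality \eqref{balance} says that $y$ is an eigenvector of $\B(z)$
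for $v(z)$. If $\lambda\in\sigma(\B(z))$ and $x>0$, Lemma \ref{ger} gives
an $i$ with $\operatorname{Re}\lambda+|z-a_i|\le r_i^x$. Hence
$\operatorname{Re}\lambda\le v(z)$ by \eqref{v}.
\end{proof}

\begin{example}
Let $n=2$ and $z=0$, and let $a_{12\cdots2}=1$ be the only nonzero entry.
Then $r_1^x=(x_2/x_1)^{m-1}$ and $r_2^x=0$, so $v(0)=0$ and the infimum in
\eqref{v} is not attained. The point of $S$ nearest to the origin is
$x=\bigl((1+1/\varepsilon)^{1/(m-1)},\,1\bigr)^T$. As $\varepsilon\to0$,
its direction tends to the solution $y=(1,0)^T$ of \eqref{balance}. This
shows how the proof covers reducible tensors without treating them
separately.
\end{example}

\section{Boundary of $\Gamma^R(\A)$ and the equimodular sets}

We now realize each point of $\Gamma^R(\A)$ as an eigenvalue. The same
formula serves for the interior and for the boundary.

\begin{proposition}\label{realize}
If $v(z)\ge0$, then $z\in\sigma(\hat\Omega(\A))$. If $v(z)=0$, then
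$z\in\sigma(\Omega(\A))$.
\end{proposition}

\begin{proof}
Let $v(z)\ge0$, and put
\[
c_i=\frac{z-a_i}{|z-a_i|+v(z)},\qquad i\in N.
\]
If the denominator vanishes, then so does the numerator, and we take
$c_i=1$. In either case $c_i(|z-a_i|+v(z))=z-a_i$ and $|c_i|\le1$, with
$|c_i|=1$ when $v(z)=0$. Let $\Q$ have the diagonal of $\A$ and the
off-diagonal entries $q_{ii_2\cdots i_m}=c_i|a_{ii_2\cdots i_m}|$. Then
$\Q\in\hat\Omega(\A)$, and $\Q\in\Omega(\A)$ when $v(z)=0$. The vector
$y\ne0$ of Lemma \ref{key} satisfies
\[
(\Q y^{m-1})_i=a_iy_i^{m-1}+c_if_i(y)=z\,y_i^{m-1},\qquad i\in N,
\]
so $z\in\sigma(\Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The inclusion $\Omega(\A)\subseteq\hat\Omega(\A)$ and Lemma \ref{ger} give
\[
\sigma(\Omega(\A))\subseteq\sigma(\hat\Omega(\A))\subseteq\Gamma^R(\A).
\]
Theorem \ref{crit}(i) and Proposition \ref{realize} give
$\Gamma^R(\A)\subseteq\sigma(\hat\Omega(\A))$.

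Replacing $z$ by $w$ changes each term in \eqref{v} by at most $|z-w|$, so
$|v(z)-v(w)|\le|z-w|$. A point $z\in\partial\Gamma^R(\A)$ is a limit both
of points where $v\ge0$ and of points where $v<0$. Hence $v(z)=0$, and
$z\in\sigma(\Omega(\A))$ by Proposition \ref{realize}.
\end{proof}

\begin{remark}
The two results imported in \cite{LL} are by-products of this proof. For a
nonnegative tensor $\mathcal{T}=(t_{i_1\cdots i_m})$, put
$\mu=\max_it_{i\cdots i}$, and obtain $\A$ by subtracting $\mu$ from the
diagonal entries of $\mathcal{T}$. Lemma \ref{key} with $z=0$ gives a
nonnegative eigenvector of $\mathcal{T}$ for the eigenvalue
\[
v(0)+\mu=\inf_{x>0}\ \max_{i\in N}\ \bigl(t_{i\cdots i}+r_i^x\bigr)
=\inf_{x>0}\ \max_{i\in N}\ \frac{(\mathcal{T}x^{m-1})_i}{x_i^{m-1}}.
\]
By Lemma \ref{ger}, no eigenvalue of $\mathcal{T}$ has larger modulus, so
this number is the spectral radius.
\end{remark}

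\section{Conclusions}

For every complex tensor of order $m\ge2$, the relations
\[
\partial\Gamma^R(\A)\subseteq\sigma(\Omega(\A))\subseteq
\sigma(\hat\Omega(\A))=\Gamma^R(\A)
\]
follow from the triangle inequality, one nearest-point argument and one
explicit rescaling of rows. The criterion $v(z)\ge0$ and the spectral
meaning of $v(z)$ come from the same two lemmas. No result on nonnegative
matrices or tensors is assumed, and the case $m=2$ gives a proof of Varga's
theorem as well.

\end{document}
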